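# On the Continuity of Nearly Infallible Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the continuity theorem behind strong duality in nearly infallible classification. Two inequalities bound the increments of the infallibility by those of finitely many one-dimensional distribution functions.

## 1. Introduction

This paper revisits the main theorem of [1], a manuscript whose method was later published by Deng, Krause, Berg and Fei-Fei [2]. A classifier may output any node of a semantic hierarchy, and it must maximize a reward subject to being correct with probability at least $1-\epsilon$. The method adds a multiplier $\lambda$ to every reward and tunes $\lambda$ until the constraint is tight. Theorem 4.7 of [1] makes this possible: if the vector of class probabilities has a density, then the probability of being correct is continuous in $\lambda$.

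How much does this theorem require? The original proof partitions the probability simplex into decision polyhedra and a boundary, and writes the accuracy as a sum of integrals over the polyhedra. It then checks by cases that their indicators converge and applies dominated convergence. A further argument, Lemma 4.8 of [1], admits examples whose label is certain.

Our starting point is to compare the predictions at *two* multipliers. If node $u$ is chosen at $\lambda$ and node $v$ at $\mu>\lambda$, then their rewards $r_u,r_v$ and probabilities $Q_u,Q_v$ satisfy
$$\frac{r_v+\lambda}{r_u+\lambda}\ \le\ \frac{Q_u}{Q_v}\ \le\ \frac{r_v+\mu}{r_u+\mu}.$$
The middle term does not depend on the multipliers, and the outer terms do not depend on the example. A change of prediction therefore places a fixed real random variable in a short deterministic interval.

Our contributions are as follows.

- We prove Theorem 4.7 and Lemma 4.8 of [1] together, in two paragraphs (Theorem 4.3). The proof needs no decision regions, no uniqueness or local stability of the maximizer, and no exchange of limit and integral.
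- We cover every reward function for which those statements hold. As printed, they fail for certain degenerate rewards, which we identify exactly (Sec. 4.3).
- We show that the one property of the distribution used in the proof is also necessary (Sec. 4.4).

## 2. Related Work

**Nearly infallible classification.** The problem, the algorithm and the continuity statement come from [1, 2], and the reduction to a multiplier is Everett's [3]. Only the continuity proof is replaced here, but we reprove the surrounding steps for completeness. Our comparison is with the proof written in [1]; we have not examined the supplement to [2].

**Continuity from the absence of ties.** The other treatments we know also begin by fixing the parameters and excluding ties. Ramaswamy *et al.* [4] obtain uniqueness of optimal confusion matrices in this way, and Dubey and Huo [5] obtain continuity of constraint functions in multiple testing.

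The closest and shortest account is that of Solomon *et al.* [6, Sec. 2.3], for a related selection problem. They assume that the probabilities of the candidate sets are atomless, and that nontrivial linear combinations of any two are almost surely nonzero. A given multiplier is then almost never a breakpoint of the upper envelope of the scores, from which they conclude continuity. Their assumption excludes a root node and examples with a certain label. Condition (N) in Sec. 4.4 is a weaker form of it.

Written out, this route shows that the maximizer is almost surely unique, deduces that it is locally constant, and passes to the limit under an expectation. We keep one ingredient of [1], that a hyperplane has no volume. The rest is replaced by one explicit inequality between two multipliers, which holds however ties are broken.

**Threshold rules.** Viewing a choice between two decisions as a threshold on a ratio goes back to Neyman and Pearson [7]. Chow's reject rule [8] and several optimal set-valued classifiers [9] are threshold rules, for which a continuous distribution function lets a constraint be met exactly. We borrow this idea. Our classifier is not a single threshold rule, but its *changes* are controlled by finitely many of them. Subtracting two optimality inequalities to obtain monotonicity is also standard [3].

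## 3. Problem setup

The hierarchy is a finite directed acyclic graph with nodes $V$, root $\hat v$ and leaves $\mathcal Y$, where $|\mathcal Y|\ge2$. Write $\pi(y)$ for the set consisting of $y$ and its ancestors. Node $v$ carries a real reward $r_v$, and $r_{\max}=\max_v r_v$.

For a random example $X$ with leaf label $Y$, put
$$Q_v=\Pr(v\in\pi(Y)\mid X)=\sum_{y:\,v\in\pi(y)}Q_y .$$
The vector $Q=(Q_y)_{y\in\mathcal Y}$ lies in the probability simplex $\Delta$. For $q\in\Delta$ we define $q_v$ by the same sum. Conditioning on $X$, the *infallibility* $\Pr(f(X)\in\pi(Y))$ and the expected reward of a measurable classifier $f$ are
$$\Phi(f)=\mathbb E\,Q_{f(X)},\qquad R(f)=\mathbb E\,r_{f(X)}Q_{f(X)}. \tag{1}$$

**OP1.** Given $0<\epsilon<1$, maximize $R(f)$ subject to $\Phi(f)\ge1-\epsilon$.

For $\lambda\ge0$, call $(r_v+\lambda)Q_v$ the *score* of $v$, and say that $v$ *wins* if its score is maximal. Let $f_\lambda$ be any measurable classifier that always outputs a winner. Ties may be broken differently for each example and each $\lambda$.

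## 4. Theoretical Analysis

### 4.1. Maximizing the Lagrange function

The next two lemmas, which are in substance from [1, 3], explain why continuity matters. They are not used to prove it.

**Lemma 4.1.** *For every $\lambda\ge0$ and every feasible $f$,*
$$R(f)\le R(f_\lambda)+\lambda\bigl(\Phi(f_\lambda)-1+\epsilon\bigr).$$

*Proof.* By (1), $R+\lambda\Phi$ is the expected score, which $f_\lambda$ maximizes. Now use $\Phi(f)\ge1-\epsilon$. □

**Lemma 4.2.** *Suppose $r_{\max}>0$ and $\Phi(f_0)<1-\epsilon$. Then $\bar\lambda=((1-\epsilon)r_{\max}-r_{\hat v})/\epsilon$ is positive, and $\Phi(f_{\bar\lambda})\ge1-\epsilon$.*

*Proof.* A winner scores at least as much as the root, so $\Phi(f_\lambda)\ge(r_{\hat v}+\lambda)/(r_{\max}+\lambda)$. Taking $\lambda=0$ gives $\bar\lambda>0$. At $\bar\lambda$ the bound equals $1-\epsilon$. □

### 4.2. Condition for strong duality

It remains to show that $\Phi(f_\lambda)$ cannot jump over $1-\epsilon$. In the terminology of [1], $Q$ is *continuous* if it has a density on $\Delta$, and *deterministic* if it is almost surely a vertex of $\Delta$. It is *partially deterministic but otherwise continuous* if its law is a proper mixture of these two kinds.

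Some restriction on the rewards is needed, although [1] states none. Take a root with two leaves, $Q$ uniform, and all rewards zero. Then $f_0$ may always output the first leaf, giving $\Phi(f_0)=1/2$, whereas $\Phi(f_\lambda)=1$ for every $\lambda>0$. We therefore ask that some prediction be worth making:
$$\max_v r_vQ_v>0\quad\text{almost surely.} \tag{P}$$
For continuous $Q$, this says only that some reward is positive. For information gain it always holds, since each leaf has reward $\log_2|\mathcal Y|$. Sec. 4.3 settles the rewards that violate (P).

**Theorem 4.3.** *Let $Q$ be continuous, deterministic, or partially deterministic but otherwise continuous, and assume (P). Then $\Phi(f_\lambda)$ is continuous in $\lambda\ge0$.*

*Proof.* For any nodes $u,v$, the distribution function
$$F_{uv}(c)=\Pr\bigl(0<Q_u<Q_v,\ \ Q_u/Q_v\le c\bigr)$$
is continuous. Indeed, a jump at $c$ would require $0<c<1$ and $\Pr(0<Q_u=cQ_v)>0$. The set $\{q\in\Delta:0<q_u=cq_v\}$ contains no vertex, because $q_u,q_v\in\{0,1\}$ at a vertex. It also has no volume, because the linear function $q_u-cq_v$ is nonzero at the vertex of any leaf $y$ with $u\in\pi(y)$. So it has probability zero.

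Now let $0\le\lambda<\mu$, and write $u=f_\lambda(X)$ and $v=f_\mu(X)$. Then
$$(r_u+\lambda)Q_u\ge(r_v+\lambda)Q_v,\qquad (r_u+\mu)Q_u\le(r_v+\mu)Q_v. \tag{2}$$
Subtracting gives $Q_u\le Q_v$. By (P), the winning score $(r_u+\lambda)Q_u$ is almost surely positive, so both of its factors are, and dividing gives
$$\rho_{uv}(\lambda)\le Q_u/Q_v\le\rho_{uv}(\mu),\qquad\text{where }\ \rho_{uv}(t)=\frac{r_v+t}{r_u+t}.$$
Since $Q_v-Q_u$ is at most the indicator of $Q_u<Q_v$, equation (1) and a union bound over the possible pairs yield
$$0\le\Phi(f_\mu)-\Phi(f_\lambda)\le\sum_{u,v:\ r_u+\lambda>0}\bigl|F_{uv}(\rho_{uv}(\mu))-F_{uv}(\rho_{uv}(\lambda))\bigr|. \tag{3}$$
Each $F_{uv}\circ\rho_{uv}$ in this finite sum is continuous at both $\lambda$ and $\mu$. Hence the sum tends to zero as $\mu\downarrow\lambda$ and as $\lambda\uparrow\mu$. □

The proof allows ties of positive probability. These occur under information gain when, for example, a leaf is the only child of its parent. The decision boundary, which [1] takes to be null, then has positive volume. Inequality (3) needs no adjustment.

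### 4.3. The degenerate case

For completeness, we determine when the statements of [1] survive without (P).

**Lemma 4.4.** *Suppose (P) fails.*

*(a) If $Q$ is continuous, then $\Phi(f_\lambda)$ is continuous in $\lambda\ge0$ for every tie-breaking rule if and only if all nodes of reward $r_{\max}$ cover the same set of leaves.*

*(b) If $Q$ is partially deterministic but otherwise continuous, then $\Phi(f_\lambda)$ is discontinuous for some tie-breaking rule.*

*Proof.* Both negative claims use the following remark. Suppose that at some $\lambda\ge0$, with positive probability, two winners have $Q_u\ne Q_v$. Choosing the likelier or the less likely one gives different values of $\Phi(f_\lambda)$. With all other $f_\mu$ held fixed, at most one of these choices is continuous.

(a) Almost surely every $Q_v$ is positive, so $r_{\max}\le0$. All nodes of reward $r_{\max}$ win at $\lambda=-r_{\max}$. If two of them cover different leaf sets, their probabilities differ almost surely, and the remark applies.

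Otherwise, fix $\lambda$ and nodes $u,v$. It suffices to show that
$$\Pr\bigl(f_\lambda(X)=u,\ f_\mu(X)=v,\ Q_u\ne Q_v\bigr)\to0\quad\text{as }\mu\to\lambda .$$
The inequalities (2) hold on this event whichever multiplier is larger. If $r_u+\lambda\ne0$, then $r_u+\mu$ has the same sign for $\mu$ near $\lambda$, and division again places $Q_u/Q_v$ between $\rho_{uv}(\lambda)$ and $\rho_{uv}(\mu)$. The continuity of $F_{uv}$ and $F_{vu}$ did not use (P), and it shows that this ratio has no atom other than $1$. So the probability tends to zero.

If $r_v+\lambda\ne0$, argue in the same way with $Q_v/Q_u$. If both quantities vanish and $u$ wins at $\lambda$, then no score is positive, so $r_u=r_v=r_{\max}$. By assumption $Q_u=Q_v$, and the event is null.

(b) Some leaf $y$ has $\Pr(Q_y=1)>0$ and $m:=\max_{v\in\pi(y)}r_v\le0$. This is immediate if (P) fails at a vertex of positive mass. Otherwise (P) fails on the continuous part, so $r_{\max}\le0$ and any vertex of positive mass will do. When $Q_y=1$ and $\lambda=-m$, the winning score is zero. It is attained by a node of $\pi(y)$, which has probability $1$, and by any other leaf, which has probability $0$. The remark applies. □

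### 4.4. Necessity of the condition

The proof of Theorem 4.3 uses the assumption on the law of $Q$ only through
$$\Pr(0<Q_u=cQ_v)=0\quad\text{for all }u,v\in V\text{ and }0<c<1. \tag{N}$$

**Theorem 4.5.** *For an arbitrary law of $Q$, the function $\Phi(f_\lambda)$ is continuous for every choice of positive rewards if and only if (N) holds.*

*Proof.* Positive rewards satisfy (P), so sufficiency has been shown. If (N) fails, there are nodes $u,v$ and numbers $0<\eta\le c<1$ such that $A=\{Q_u=cQ_v\ge\eta\}$ has positive probability. Put
$$\lambda_0=\eta/2,\qquad r_u=1-\eta/2,\qquad r_v=c-\eta/2,$$
and give every other node reward $\eta/2$. On $A$, both $u$ and $v$ win at $\lambda_0$.

The subtraction in (2) shows that a winner at a larger multiplier is at least as likely as any winner at a smaller one. For $0\le\lambda<\lambda_0<\mu$, the difference $Q_{f_\mu(X)}-Q_{f_\lambda(X)}$ is therefore nonnegative everywhere, and at least $Q_v-Q_u\ge(1-c)\eta$ on $A$. So $\Phi(f_\lambda)$ jumps at $\lambda_0$ by at least $(1-c)\eta\Pr(A)$, however ties are broken. □

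### 4.5. Complete algorithm

The algorithm of [1] returns $f_0$ if it is feasible. Otherwise it bisects $[0,\bar\lambda]$, keeping intervals $[a_n,b_n]$ with $\Phi(f_{a_n})<1-\epsilon\le\Phi(f_{b_n})$.

**Corollary 4.6.** *Under the hypotheses of Theorem 4.3, $f_0$ solves OP1 if it is feasible. Otherwise the intervals shrink to some $\lambda^\dagger>0$ with $\Phi(f_{\lambda^\dagger})=1-\epsilon$, and $f_{\lambda^\dagger}$ solves OP1. In that case the rewards of the feasible classifiers $f_{b_n}$ converge to the optimum.*

*Proof.* The first claim is Lemma 4.1 with $\lambda=0$. Otherwise Lemma 4.2 starts the bisection. By Theorem 4.3, the common limit $\lambda^\dagger$ of $a_n$ and $b_n$ satisfies $\Phi(f_{\lambda^\dagger})=1-\epsilon$, so $\lambda^\dagger\ne0$. The last term in Lemma 4.1 vanishes at $\lambda^\dagger$ and tends to zero along $b_n$. □

### 4.6. Calibration

A pre-trained classifier $g$ with output $G=g(X)\in\Delta$ is *calibrated* if $\Pr(Y=y\mid G)=G_y$ for every leaf $y$. Regard $G$ itself as the example. Its vector of class probabilities is then $Q=G$. Every result above therefore applies, with the hypotheses placed on $G$ and with optimality taken among classifiers of the form $h\circ g$.

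## 5. Conclusion and Future work

The continuity theorem follows from subtracting and dividing the two inequalities in (2), together with the fact that a hyperplane has no volume. The bound (3) involves only one-dimensional distribution functions, which can be estimated from unlabeled outputs of a calibrated classifier. Turning it into a finite-sample stopping rule for the bisection is a natural next step.
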